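# One, Two or Four Bandwidths? The Limits of Bandwidth Selection for the Fuzzy Regression Discontinuity Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local linear fuzzy regression discontinuity estimator combines four regressions, which may be given one, two or four bandwidths. We find the smallest mean squared error that any data-dependent choice of these bandwidths can produce, and a feasible rule that attains it down to the nonparametric minimax rate. When the biases cannot cancel, the answer is governed by the probability that a Gaussian process stays in a cone. A bandwidth for each side of the cut-off doubles the exponent of this probability. With four bandwidths the exponent, and hence the convergence rate, depends on the correlation between outcome and treatment.

## 1 Introduction

The fuzzy regression discontinuity (FRD) estimator of Hahn, Todd and van der Klaauw (2001) is built from four local linear regressions (LLR): outcome and treatment, on each side of the cut-off. Imbens and Kalyanaraman (2012) (hereafter IK) give all four the same bandwidth. Arai and Ichimura (2016) (hereafter AI) use one bandwidth per side and set the four-bandwidth problem aside for simplicity. They find a dichotomy. If the leading biases of the two sides can offset each other, their target bandwidths give a mean squared error (MSE) of order $n^{-6/7}$. If not, the order is $n^{-4/5}$ and the second bandwidth improves only the constant.

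These rates are computed at nonrandom bandwidths, as are those of Calonico, Cattaneo and Titiunik (2014) and Armstrong and Kolesár (2020). A selector, however, sees the same noise as the estimator. This paper asks how small the MSE at the *selected* bandwidths can be, over all selectors, and what each additional bandwidth contributes.

Suppose that the biases cannot offset each other and that bandwidths down to $n^{-\gamma}$ are allowed. For the uniform kernel we show that the smallest MSE is asymptotically a constant times $n^{-4/5-(\gamma-1/5)\theta}$, where

$$
\theta=\frac12,\qquad \theta=1,\qquad \theta=\sum_{j=\pm}\frac{\pi}{2\arccos(\operatorname{sgn}(\tau)\rho_j)}
$$

for one, two and four bandwidths. Here $\tau\neq0$ is the treatment effect and $\rho_\pm$ are the correlations between outcome and treatment on the two sides. We also treat general kernels, derive minimax rates over selectors, and show that the set of estimates obtained by varying the bandwidths is a confidence set robust to a weak first stage. To our knowledge, neither a rate better than $n^{-4/5}$ in this case nor a lower bound covering all selectors was known for this estimator.

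Several ideas have precedents. Hazelton (1998) uses the bandwidth to remove bias at a point, and Arai and Ichimura (2018) note that two nonrandom bandwidths can remove it to any order in the favorable case. Hall (1993) finds that good local bandwidths can be asymptotically random. Hall and Marron (1987) give limits on global bandwidth selection. The closest technical work is Armstrong and Kolesár (2018), who approximate the studentized estimator by a Gaussian process that is stationary in the log bandwidth and study its supremum. We need instead the small probability that a vector of such processes never changes sign.

## 2 Bandwidth Selection for the FRD Estimator

We observe i.i.d. $(Y_l,D_l,X_l)$, $l\le n$, where $D_l$ is the binary treatment and the cut-off for $X_l$ is $0$. For $i\in\{Y+,D+,Y-,D-\}$, let $m_i$ be the conditional mean of the indicated variable on the indicated side. Let $\hat m_i(h)$ be the LLR estimator of the limit $m_i(0)$ with bandwidth $h$. Put $\tau_Y=m_{Y+}(0)-m_{Y-}(0)$, $\tau_D=m_{D+}(0)-m_{D-}(0)\ne0$ and $\tau=\tau_Y/\tau_D$.

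**Assumption 1.** *The kernel $K$ is symmetric, nonnegative, Lipschitz on $[-1,1]$, zero elsewhere, and not identically zero. All bandwidths lie in $H_n=[n^{-\gamma},n^{-\kappa}]$, where $0<\kappa<1/5<\gamma<1$.*

If $K(1)>0$, an observation exactly on the edge of the window may receive any weight in $[0,K(1)]$, chosen along with the bandwidth. The estimates then trace a continuous path. This convention is vacuous for continuous kernels, and lower bounds on the MSE remain valid without it.

**Assumption 2.** *Near $0$, $X$ has a Hölder continuous density $f$ with $f(0)>0$. On a one-sided neighborhood on each side $j=\pm$, the $m_i$ belong to a Hölder class of order $s>2$, every conditional moment of $Y$ is bounded, and $\operatorname{Var}((Y,D)\mid X=x)$ is Hölder continuous with a positive definite limit $\Omega_j$ at $0$.*

A *scheme* divides the four regressions into blocks $B$, each with its own bandwidth $h_B$. We consider four schemes:

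- **1**: a single block, as in IK;
- **2S**: one block per side, as in AI;
- **2E**: one block per equation, $\{Y+,Y-\}$ and $\{D+,D-\}$;
- **4**: four blocks.

Write $\mathbf h=(h_B)$ and $\hat\tau(\mathbf h)=\hat\tau_Y(\mathbf h)/\hat\tau_D(\mathbf h)$. With $a_{Y\pm}=\pm1$ and $a_{D\pm}=\mp\tau$,

$$
\hat\tau(\mathbf h)-\tau=\frac{N(\mathbf h)}{\hat\tau_D(\mathbf h)},\qquad N(\mathbf h)=\sum_B e_B(h_B),\qquad e_B(h)=\sum_{i\in B}a_i\{\hat m_i(h)-m_i(0)\}. \tag{1}
$$

If $\tau=0$, blocks containing only treatment regressions contribute nothing to $N$ and are omitted from all sums. Let $d\le4$ be the number of blocks that remain.

### 2.1 The Best Possible Bandwidths

Let $\Gamma=\int_0^1(1,u)'(1,u)K(u)\,du$, and let $K^*(u)=(1,0)\Gamma^{-1}(1,u)'K(u)$ be the equivalent kernel. Put $C_1=\frac12\int_0^1u^2K^*(u)\,du$, which is negative by the Cauchy–Schwarz inequality. With $\Omega=\operatorname{diag}(\Omega_+,\Omega_-)$, define

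$$
\beta_B=C_1\sum_{i\in B}a_im_i''(0),\qquad \Sigma_{BB'}=\frac1{f(0)}\sum_{i\in B,\,i'\in B'}a_ia_{i'}\Omega_{ii'},\qquad G(t)=\frac{\Sigma^{1/2}}{t}\int_0^tK^*(x/t)\,dW(x),
$$

where $W$ is a standard Brownian motion in $\mathbb R^d$. The matrix $\Sigma$ is positive definite. Inequalities between vectors are coordinatewise. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$.

**Lemma 1.** *Under Assumptions 1–2 there are $\delta>0$ and, for each $n$, a coupling of the data with $G$ such that the following holds w.o.p. All four regressions are defined on $H_n$, $\sup_{\mathbf h}|\hat\tau_D(\mathbf h)-\tau_D|\le n^{-\delta}$, and for all $B$ and all $h=n^{-1/5}t\in H_n$,*

$$
|n^{2/5}e_B(h)-\beta_Bt^2-G_B(t)|\le n^{-\delta}(t^2+t^{-1/2}).
$$

**Definition 1.** A scheme is *aligned* if the $\beta_B$ are all positive or all negative.

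For scheme 2S, alignment is the unfavorable case $\phi_+(c)\phi_-(c)<0$ of AI. In an aligned scheme only noise can cancel the bias. Noise grows as the bandwidths shrink, so cancellation fails essentially only when every block keeps the sign of its bias over a long range of bandwidths. The next lemma gives the probability of this event.

**Lemma 2.** *There is $\theta\in(0,\infty)$, depending only on $K$ and the correlation matrix of $\Sigma$, such that*

$$
P\{G(t)>0\text{ for all }t\in[1/T,1]\}=T^{-\theta+o(1)},\qquad T\to\infty.
$$

*If $\theta_K$ denotes its value in scheme 1, then $\theta=2\theta_K$ in scheme 2S. For the triangular kernel, $1/4\le\theta_K\le5/12$. For the uniform kernel, $\theta_K=1/2$ and, when $\tau\ne0$,*

$$
\theta_{2E}=\frac{\pi}{2\arccos(\operatorname{sgn}(\tau)\bar\rho)},\qquad \theta_4=\sum_{j=\pm}\frac{\pi}{2\arccos(\operatorname{sgn}(\tau)\rho_j)},
$$

*where $\rho_j$ and $\bar\rho$ are the correlations associated with $\Omega_j$ and $\Omega_++\Omega_-$.*

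For scalar processes, existence of the exponent is due to Feldheim, Feldheim and Mukherjee (2021). We prove the vector version, in which the coordinates may be negatively correlated.

The ratio $\hat\tau$ need not have moments, so we use the loss $\ell(x)=\min\{(x-\tau)^2,1\}$, set to $1$ for an undefined estimate. A *selector* is any data-dependent $\hat{\mathbf h}$. Its risk satisfies

$$
R_n(\hat{\mathbf h}):=E\,\ell(\hat\tau(\hat{\mathbf h}))\ \ge\ R_n^*:=E\inf_{\mathbf h}\ell(\hat\tau(\mathbf h)).
$$

Define

$$
M(T)=\sum_B\inf_{t\ge1/T}\{|\beta_B|t^2+G_B(t)\},\qquad \Psi(T)=E\,M(T)_+^2,\qquad q=\tfrac45+(\gamma-\tfrac15)\theta .
$$

**Theorem 1.** *Suppose Assumptions 1–2 hold.*

*(i) If two of the $\beta_B$ have opposite signs, then w.o.p. $\hat\tau(\mathbf h)=\tau$ for some $\mathbf h$.*

*(ii) If the scheme is aligned, then*

$$
R_n^*\sim\tau_D^{-2}\,n^{-4/5}\,\Psi(n^{\gamma-1/5})=n^{-q+o(1)} .
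$$

*(iii) If in addition $K$ is uniform, then $n^qR_n^*$ converges to a finite positive limit.*

Thus the dichotomy of AI survives when all selectors are admitted, but with different rates. In the favorable case, bandwidth choice imposes no limit of any polynomial order. In the unfavorable case, the second bandwidth improves the rate and not just the constant.

### 2.2 A Feasible Selector

Let $q_s=2s/(2s+1)$. Let $\tilde\tau$ be the local polynomial FRD estimator of degree $\lceil s\rceil-1$ with bandwidth $n^{-1/(2s+1)}$. The *matching selector* $\hat{\mathbf h}^{\rm m}$ minimizes $|\hat\tau(\mathbf h)-\tilde\tau|$. Among minimizers it maximizes $h_{\min}=\min_Bh_B$, and it is arbitrary if no minimizer exists. It is not meant to improve on $\tilde\tau$. Its role is to show that the bound in Theorem 1 is sharp.

Given a law satisfying Assumption 2, let $\mathcal P(\Lambda)$ be the set of laws of $(Y+\mu(X),D,X)$, where $\mu$ has Hölder norm of order $s$ at most $\Lambda$ on each one-sided neighborhood.

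**Theorem 2.** *Suppose Assumptions 1–2 hold.*

*(i) If the scheme is aligned and $q<q_s$, then $R_n(\hat{\mathbf h}^{\rm m})/R_n^*\to1$.*

*(ii) Suppose also that $Y$ given $(D,X)$ is normal with variance bounded away from zero. Then*

$$
\inf_{\hat{\mathbf h}}\ \sup_{\mathcal P(\Lambda)}R_n(\hat{\mathbf h})=n^{-\min\{q,\,q_s\}+o(1)},
$$

*and $\hat{\mathbf h}^{\rm m}$ attains this rate, in each of the following cases:*

- *(a) $\Lambda>0$ is small enough, $\tau\ne0$, and the scheme is aligned;*
- *(b) $\Lambda$ is large enough, and $q$ is computed with $\theta=\theta_K$ for schemes 1 and 2E and with $\theta=2\theta_K$ for schemes 2S and 4.*

*If $K$ is uniform or $q>q_s$, the factor $n^{o(1)}$ is bounded away from zero and infinity.*

Case (b) justifies the simplification made by AI. In the worst case, splitting by side doubles the exponent and splitting further gains nothing. Case (a) shows that the simplification does have a cost locally: for the uniform kernel $\theta_4$ always exceeds $1$, and it can be arbitrarily large.

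For both the uniform and the triangular kernel, $\theta_K\ge1/4$, so $q>q_s$ when $\gamma$ is close enough to $1$. Hence, for every $s>2$, the *local linear* estimator with a suitably selected bandwidth attains the minimax rate $n^{-2s/(2s+1)}$.

The exponent also has a meaning that does not depend on $\gamma$. It measures how often a selector must undersmooth in order to beat the usual rate.

**Theorem 3.** *Suppose Assumptions 1–2 hold and the scheme is aligned. Any selector with $\hat\tau(\hat{\mathbf h})-\tau=o_p(n^{-2/5})$ satisfies, for each $T\ge1$,*

$$
\liminf_nP(n^{1/5}\hat h_{\min}<1/T)\ge P(M(T)>0).
$$

*The matching selector is such a selector, and for it the corresponding $\limsup$ is at most $P(M(T)\ge0)$. Both bounds are $T^{-\theta+o(1)}$ as $T\to\infty$.*

In particular, no rule whose bandwidths are asymptotic to constants times $n^{-1/5}$ can achieve this.

### 2.3 The Set of Attainable Estimates

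By (1), whether some bandwidth gives the true value depends on $N$ and not on the first stage. Fix $T>1$ and $h_n=n^{-\gamma'}$ with $1/5<\gamma'<\gamma$. Let

$$
\mathcal A_n=\{x:\ \hat\tau_Y(\mathbf h)=x\,\hat\tau_D(\mathbf h)\text{ for some }\mathbf h\text{ with all }h_B\in[h_n/T,h_n]\}.
$$

Apart from estimates of the form $0/0$, this is the set of values shown in a bandwidth sensitivity plot.

**Theorem 4.** *Let $K$ be uniform. Let the law vary with $n$, with $\tau$, $f(0)$ and $\Omega_\pm$ fixed, the bounds in Assumption 2 uniform, and $\tau_Y=\tau\tau_D$. No condition is placed on $\tau_D$. Then*

$$
P(\tau\notin\mathcal A_n)\to
\begin{cases}
\frac2\pi\arcsin T^{-1/2}&\text{in scheme 1},\\[2pt]
1-\frac2\pi\sum_{j=\pm}\arcsin\sqrt{w_j(1-1/T)}&\text{in scheme 2S},
\end{cases}
$$

*where $w_j=\Sigma_{jj}/(\Sigma_{++}+\Sigma_{--})$.*

With equal variances the second limit is $\frac2\pi\arcsin T^{-1}$. Coverage of 95% then needs $T\approx12.7$ with two bandwidths, against $T\approx162$ with one. Like the sets of Feir, Lemieux and Marmer (2016) and Noack and Rothe (2024), $\mathcal A_n$ is robust to weak identification. Like the subsample hulls of Kuchibhotla, Balakrishnan and Wasserman (2024), it uses no standard error. We make no claim that it is short.

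## 3 Numerical Illustration

We evaluate the formulas in Design 1 of AI, taking the additive error to be independent of $(D,X)$. There $\tau=-4.3$, the error has standard deviation $0.1295$, and $D$ has conditional standard deviation $0.300$ at the cut-off on both sides. The four values of $a_im_i''(0)$ are $-108.6$, $-0.97$, $-5.59$ and $-0.97$, so every scheme is aligned. Moreover, $\arccos(\operatorname{sgn}(\tau)\rho_j)\approx0.0999$.

Table 1 reports $\theta$ for the uniform kernel. It also reports the smallest $\gamma$ at which some selector reaches $n^{-6/7}$, the rate AI obtain in their favorable case. This value is $1/5+2/(35\theta)$. The entries are asymptotic calculations, not simulation results.

**Table 1: Design 1 of AI, uniform kernel**

| Scheme | $\theta$ | Smallest $\gamma$ |
|---|---|---|
| 1 | 0.5 | 0.314 |
| 2S | 1 | 0.257 |
| 2E | 15.7 | 0.204 |
| 4 | 31.4 | 0.202 |

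Outcome and treatment are almost collinear in this design. The two equations therefore enter $N$ with almost opposite noise, and it is very unlikely that both keep the same sign.

---

# Supplemental Material

This supplement contains all proofs. The letters $c$ and $C$ denote positive constants. For vectors in $\mathbb R^d$, $|\cdot|$ is the maximum norm.

## A Proof of Lemma 1

We use Zaitsev's coupling, as stated in (1.1) of Berthet and Mason (2006). Consider a sum of independent centered vectors in $\mathbb R^k$, each of Euclidean norm at most $b$. For each $\lambda>0$, the sum can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $\lambda$ with probability at most $Ck^2\exp\{-c\lambda/(k^2b)\}$. The constants are universal.

Let $\nu>0$ be a Hölder exponent for $f$, the conditional covariances and the $m_i''$. Fix $0<\eta<\min\{(1-\gamma)/10,\kappa\nu/2\}$ and write $\bar x=\max(x,n^{-\gamma})$. We describe the right side of the cut-off. The left side is included in the same coupling and yields an independent Brownian motion.

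Let $\varepsilon_l$ be $(Y_l,D_l)'$ minus its mean given $X_l$, and put

$$
S(x)=\sum_l\varepsilon_l1\{0<X_l\le x\},\qquad F(x)=\sum_l1\{0<X_l\le x\}.
$$

Truncate $\varepsilon_l$ at $n^\eta$ and recenter given $X_l$. By the moment condition, for every $A$ this changes the conditional covariances by $O(n^{-A})$, and w.o.p. it changes $S$ by $O(n^{-A})$.

Cover $(0,n^{-\kappa}]$ by cells $J_k=(x_{k-1},x_k]$, with $x_0=0$ and $|J_k|=n^{-\eta}\bar x_{k-1}$. There are $k_n=O(n^\eta\log n)$ cells. By Chernoff's bound, w.o.p. each contains $nf(0)|J_k|(1+O(n^{-\eta}))$ observations. Hence

$$
|F(x)-nf(0)x|\le Cn^{1-\eta}\bar x,\qquad x\le n^{-\kappa}. \tag{A.1}
$$

The vectors $U_k=(n|J_k|)^{-1/2}\sum_l\varepsilon_l1\{X_l\in J_k\}$ are uncorrelated and have covariance $f(0)\Omega_++O(n^{-\kappa\nu})$. Apply the coupling to the stacked $U_k$, with $b=Cn^{3\eta/2-(1-\gamma)/2}$ and $\lambda=n^{-\eta}$. Then

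$$
\lambda/(k_n^2b)\ge cn^{(1-\gamma-9\eta)/2}/\log^2n .
$$

So w.o.p. $U_k=(f(0)\Omega_+)^{1/2}\zeta_k+O(n^{-\eta})$ for all $k$, with independent standard normal vectors $\zeta_k$. Let $W_+$ be a planar Brownian motion with increments $|J_k|^{1/2}\zeta_k$ over the cells.

By the Cauchy–Schwarz inequality, the accumulated error at $x_k$ is at most $Cn^{-\eta}(nk_nx_k)^{1/2}$. Within $J_k$, both $S$ and $\sqrt n\,W_+$ oscillate by at most $(n|J_k|)^{1/2}\log n$ w.o.p. For $S$ this follows from Bernstein's maximal inequality, conditionally on the $X_l$. Therefore, w.o.p., for all $x\le n^{-\kappa}$,

$$
|S(x)-(nf(0)\Omega_+)^{1/2}W_+(x)|\le n^{-\eta/3}(n\bar x)^{1/2},\qquad |W_+(x)|\le\bar x^{1/2}\log n. \tag{A.2}
$$

For Lipschitz $\varphi$,

$$
\int_{(0,h]}\varphi(x/h)\,dS(x)=\varphi(1)S(h)-\int_0^1\varphi'(u)S(hu)\,du,
$$

and the same identity holds for $F$ and $W_+$. A fractional edge weight replaces $S(h)$ by a convex combination of $S(h-)$ and $S(h)$, which does not affect the bounds. Take $\varphi(u)=u^kK(u)$ with $k\le3$. By (A.1), the normalized LLR design matrix is $f(0)\Gamma+O(n^{-\eta})$ uniformly on $H_n$. Taylor's formula and (A.2) then give, for $i=Y+,D+$,

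$$
\hat m_i(h)-m_i(0)=C_1m_i''(0)h^2+\Big[\frac{\Omega_+^{1/2}}{h\sqrt{nf(0)}}\int_0^hK^*(x/h)\,dW_+(x)\Big]_i+O\big(n^{-\eta/3}\{h^2+(nh)^{-1/2}\}\big).
$$

Summing with weights $a_i$ and using Brownian scaling proves the lemma with $\delta=\eta/4$. The proof is uniform over laws that satisfy Assumption 2 with common bounds and have bounded $\tau$. It does not use $\tau_D\ne0$. ∎

## B Proof of Lemma 2

The process $Z(u)=e^{-u/2}G(e^{-u})$ is continuous and stationary. For a two-sided Brownian motion $\tilde W$,

$$
Z(u)=\Sigma^{1/2}\int g(v-u)\,d\tilde W(v),\qquad g(v)=e^{-v/2}K^*(e^{-v})1\{v\ge0\}.
$$

Both $|g|$ and $|g'|$ are at most $Ce^{-v/2}$ on $(0,\infty)$. Also $\int g=\int_0^1x^{-1/2}K^*(x)\,dx>0$. Indeed, this integral is the intercept in the $K$-weighted linear regression of the positive decreasing function $x^{-1/2}$ on $x$.

Put $p(L,x)=P(Z>x\text{ on }[0,L])$ and $p(L)=p(L,0)$. We must show that $-L^{-1}\log p(L)$ has a limit in $(0,\infty)$. By monotonicity it suffices to consider integer $L$.

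**Step 1: shifts.** Choose $\omega_0\le\pi$ such that $|\hat g|\ge c$ on $[-\omega_0,\omega_0]$. Let $\psi\ge0$ be a multiple of the Fejér kernel with Fourier transform supported there and with $\psi\ge1$ on $[-1,0]$.

For $c_1,\dots,c_L\ge0$, the function $\sum_kc_k\psi(\cdot-k)(1,\dots,1)'$ is at least $c_k$ on $[k-1,k]$. Dividing its Fourier transform by that of $g(-\,\cdot)$ and using Parseval's identity shows that its squared Cameron–Martin norm is at most $C\sum c_k^2$. The Cameron–Martin formula and Hölder's inequality give, for $\lambda\in(0,1)$,

$$
P(Z>x-c_k\text{ on }[k-1,k]\text{ for all }k\le L)\le p(L,x)^{1-\lambda}\exp\Big(C\lambda^{-1}\sum_kc_k^2\Big). \tag{B.1}
$$

Choose $a$ with $P(\sup_{[0,1]}|Z|<a)\ge1/2$. The Gaussian correlation inequality (Royen, 2014) says that symmetric convex events are positively correlated, so $P(\sup_{[0,L]}|Z|<a)\ge2^{-L}$. Apply (B.1) first with $x=1$, $c_k=1+a$, $\lambda=1/2$, and then with $x=c_k=\lambda=1/L$. This gives

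$$
p(L)\ge p(L,1)\ge e^{-CL},\qquad p(L,1/L)\ge c\,p(L). \tag{B.2}
$$

**Step 2: small violations.** Put $\|z\|_L^2=\sum_{k\le L}\sup_{[k-1,k]}|z|^2$, and let $Z^-$ be the coordinatewise negative part of $Z$. We claim that for $\epsilon\in(0,1)$,

$$
P(\|Z^-\|_L\le\epsilon\sqrt L)\le p(L)\,e^{C\sqrt\epsilon L}. \tag{B.3}
$$

On this event the integers $n_k=\lfloor\epsilon^{-1/2}\sup_{[k-1,k]}|Z^-|\rfloor$ satisfy $\sum n_k\le\sum n_k^2\le\epsilon L$. There are at most $\binom{L+\lfloor\epsilon L\rfloor}{L}\le e^{C\sqrt\epsilon L}$ such sequences. For each, apply (B.1) with $x=0$, $\lambda=\sqrt\epsilon$ and $c_k=\sqrt\epsilon(n_k+1)$, noting that $\sum c_k^2\le4\epsilon L$. Since $p(L)^{-\lambda}\le e^{C\sqrt\epsilon L}$, the claim follows.

**Step 3: existence.** We glue independent copies using a partition of unity, a device borrowed from IMS localization in spectral theory. For $L_0>m\ge1$, choose functions $\chi_k\ge0$ supported in $I_k=[kL_0,(k+1)L_0+m]$, with $\sum_k\chi_k^2=1$. Using sines and cosines on the overlaps makes $\chi=(\chi_k)$ Lipschitz into $\ell^2$ with constant $\pi/(2m)$.

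Let $Z_k$ be copies of $Z$ driven by independent Brownian motions $W_k$, and construct $Z$ from $d\tilde W=\sum_k\chi_k\,dW_k$. Then

$$
\Delta(u):=Z(u)-\sum_k\chi_k(u)Z_k(u)=\Sigma^{1/2}\sum_k\int g(v-u)\{\chi_k(v)-\chi_k(u)\}\,dW_k(v).
$$

The $\ell^2$-valued integrand vanishes at $v=u$, so it is Lipschitz in $u$. It and its $u$-derivative have norm at most $Cm^{-1}e^{-(v-u)/3}1\{v\ge u\}$.

Thus $\Delta$ is absolutely continuous, and $\|\Delta\|_L\le C\mathcal S$, where $\mathcal S^2=\int_0^L(|\Delta|^2+|\Delta'|^2)$. We have $E\mathcal S^2\le CL/m^2$. By Young's inequality, $\mathcal S$ is a $(C/m)$-Lipschitz function of the white noises. Gaussian concentration gives, for $m\ge C/\epsilon$,

$$
P(\|\Delta\|_L>\epsilon\sqrt L)\le e^{-cm^2\epsilon^2L}.
$$

By (B.2), we can choose $m$, depending on $\epsilon$ but not on $L_0$, so that this bound is at most $p(L)$.

If $Z_k>0$ on $I_k$ for all $-1\le k\le L/L_0$, then $\|Z^-\|_L\le\|\Delta\|_L$. Independence and (B.3) therefore give

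$$
p(L_0+m)^{L/L_0+2}\le2p(L)e^{C\sqrt\epsilon L}.
$$

Hence

$$
\limsup_L\{-L^{-1}\log p(L)\}\le C\sqrt\epsilon-L_0^{-1}\log p(L_0+m).
$$

Take the lower limit as $L_0\to\infty$, and then let $\epsilon\to0$. The limit $\theta$ exists, and it is finite by (B.2).

**Step 4: positivity.** The covariance of $Z$ decays exponentially. Sample one standardized coordinate at $k$ points, with a fixed spacing so large that the eigenvalues of the correlation matrix lie in $[1/2,3/2]$. The joint density is then at most $3^{k/2}$ times that of $N(0,\frac32I)$. So all $k$ values are positive with probability at most $(\sqrt3/2)^k$, and $\theta>0$.

**Step 5: values.** Rescaling the coordinates does not change $p(L)$. In scheme 2S the two coordinates are independent, so $\theta=2\theta_K$. For $t\le t'$,

$$
\operatorname{Cov}(G(t),G(t'))=\frac{\Sigma}{t'}\int_0^1K^*(u)K^*(ut/t')\,du. \tag{B.4}
$$

For the uniform kernel, $K^*(u)=4-6u$. Since $\int_0^1K^*=1$ and $\int_0^1uK^*=0$, (B.4) equals $4\Sigma/t'$. Hence $\mathbb B(r)=G(1/r)$ is a Brownian motion with covariance $4\Sigma$. This is one of Lévy's noncanonical representations of Brownian motion.

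We use the following classical facts (Bañuelos and Smits, 1997; see also (1) and Example 2 in Denisov and Wachtel, 2015).

- Brownian motion started at $x>0$ stays positive up to time $T$ with probability asymptotic to $cxT^{-1/2}$.
- Standard planar Brownian motion, started at polar coordinates $(\varrho,\vartheta)$ in the wedge $0<\vartheta<\alpha$, stays in it up to time $T$ with probability asymptotic to $c\varrho^{\pi/\alpha}\sin(\pi\vartheta/\alpha)\,T^{-\pi/(2\alpha)}$.
- For coordinates with correlation $\rho$, the quadrant corresponds to the wedge with $\alpha=\arccos(-\rho)$.

In scheme 2E the correlation is $-\operatorname{sgn}(\tau)\bar\rho$. In scheme 4 there are two independent pairs, with correlations $-\operatorname{sgn}(\tau)\rho_\pm$. Let $\theta$ be the value stated in the lemma. In each scheme, for $x>0$,

$$
Q(x,T):=P(x+\mathbb B>0\text{ on }[0,T])\sim V(x)T^{-\theta},\qquad Q(x,T)\le C|x|^{2\theta}T^{-\theta}. \tag{B.5}
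$$

The inequality follows from monotonicity in $x$ and scaling. The function $V$ is positive on the open orthant, and we extend it by zero. Since all angles are below $\pi$, $V$ is locally Lipschitz with $|\nabla V(x)|\le C|x|^{2\theta-1}$. Conditioning on $\mathbb B(1)$ shows that $\theta$ is the exponent of the lemma.

For the triangular kernel, $K^*(u)=6-18u+12u^2$. By (B.4), the scalar process $Z$ has correlation function $k_{1/2,5/2}$, where

$$
k_{a,b}(u)=\frac{be^{-a|u|}-ae^{-b|u|}}{b-a}.
$$

This is the survival function at $|u|$ of a sum of independent exponential variables with rates $a$ and $b$, so it decreases in both rates. Thus

$$
k_{1/2,3/2}(5u/3)=k_{5/6,5/2}(u)\le k_{1/2,5/2}(u)\le k_{1/2,3/2}(u).
$$

The function $k_{1/2,3/2}$ is the correlation of normalized integrated Brownian motion in logarithmic time, whose exponent is $1/4$ (Sinai, 1992). Slepian's inequality gives $1/4\le\theta_K\le5/12$. ∎

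## C The Limiting Functionals

Fix $b\ge\sum_B(|\beta_B|+1)$. For small $|\epsilon|$, define

$$
M(T,\epsilon)=\sum_B\inf_{t\ge1/T}\{|\beta_B|t^2+G_B(t)+\epsilon(t^2+t^{-1/2})\},
$$

$$
\bar M(T,\epsilon)=b+\sum_B\min_{1/T\le t\le1}\{G_B(t)+\epsilon t^{-1/2}\}.
$$

Then $M\le\bar M$. Let $\Psi(T,\epsilon)$ and $\bar\Psi(T,\epsilon)$ be the second moments of their positive parts. We drop $\epsilon$ when it is zero.

Put $\xi=|G(1)|$ and $\Xi=\sup_{t\ge1}|G(t)|$. Since $G(t)=t^{-1/2}Z(-\log t)$, $\Xi$ is finite. Borell's inequality then gives $P(\Xi>x)\le Ce^{-cx^2}$.

**Lemma 3.** *Let $T\to\infty$. In the statements about $M$ and $\Psi$, assume that all $\beta_B\ne0$.*

*(i) $P(\bar M(T)\ge0)$ and $\bar\Psi(T)$ are at most $T^{-\theta+o(1)}$. $P(M(T)>0)$ and $\Psi(T)$ are at least $T^{-\theta+o(1)}$.*

*(ii) If $\epsilon\log T\to0$, then $\bar\Psi(T,\epsilon)\sim\bar\Psi(T)$ and $\Psi(T,\epsilon)\sim\Psi(T)$.*

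*(iii) For the uniform kernel, $\bar\Psi(T)=O(T^{-\theta})$, and $T^\theta\Psi(T)$ has a finite positive limit.*

*The statements about $\bar M$ and $\bar\Psi$ hold uniformly when $b$ and the correlation matrix are fixed and the $\Sigma_{BB}$ range over a compact subset of $(0,\infty)$.*

**Proof.** (i) Each minimum in $\bar M(T)$ is at most $\xi$. Hence $\bar M(T)\le b+4\xi$, and

$$
\bar M(T)\ge0\quad\text{implies}\quad G\ge-(b+3\xi)\text{ on }[1/T,1]. \tag{C.1}
$$

Let $L=\log T$. If also $\xi\le L$, then $Z(u)\ge-(b+3L)e^{-u/2}$ on $[0,L]$. The norm of $Z^-$ from Step 2, taken over the unit intervals within $[3\log L,L]$, is then bounded. By stationarity and (B.3) with arbitrarily small $\epsilon$, this has probability at most $e^{-\theta L+o(L)}$. The event $\xi>L$ contributes $O(e^{-cL^2})$. This proves the upper bounds.

For the lower bounds, let $\epsilon_0=\frac12\min\{1,\min_B|\beta_B|\}$. Suppose that $\Xi\le L$ and that $Z>x$ on $[-\log L,L]$, where $0<x\le1$. For $1/T\le t\le L$,

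$$
|\beta_B|t^2+G_B(t)\ge|\beta_B|t^2+xt^{-1/2}\ge\epsilon_0x.
$$

For $t\ge L$ the left side is at least $|\beta_B|L^2-L$. So $M(T)\ge\epsilon_0x$ for large $T$. Take $x=1/\lceil L+\log L\rceil$ and use (B.2).

(ii) With $x=1$, the same argument gives $M(T,-\epsilon_0)\ge\epsilon_0$ with probability at least $T^{-C}$. So on $[-\epsilon_0,\epsilon_0]$ the increasing function $\log\Psi(T,\cdot)$ lies between $-C\log T$ and $C$.

Now $M$ is a sum of infima of affine functions of $(\epsilon,G)$, so $M_+^2$ is log-concave in $(\epsilon,G)$. By Prékopa's theorem, marginals of log-concave functions are log-concave. Applying it on finite grids of $t$ and passing to the limit shows that $\log\Psi(T,\cdot)$ is concave. It is therefore Lipschitz on $[-\epsilon_0/2,\epsilon_0/2]$ with constant $O(\log T)$, which proves the claim for $\Psi$.

The proof for $\bar\Psi$ is the same, because $Z>1$ on $[0,L]$ implies $\bar M(T,-1/2)\ge b$.

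(iii) By (C.1), the Markov property of $\mathbb B$ at time $1$, and (B.5), for $T\ge2$ and $\lambda\ge0$,

$$
T^\theta E[\bar M(T)_+^2;\ \xi\ge\lambda]\le C\,E[(b+4\xi)^{2+2\theta};\ \xi\ge\lambda]. \tag{C.2}
$$

Taking $\lambda=0$ gives the bound on $\bar\Psi$.

Let $\mathbf M_T\in\mathbb R^d$ be the vector of the infima that make up $M(T)$, and let $\beta^\circ=(|\beta_B|)_B$. For fixed $y\in\mathbb R^d$, put

$$
E_r=\{\mathbf M_r>y\}=\{\beta^\circ u^{-2}+\mathbb B(u)>y\text{ for all }0<u\le r\}.
$$

As in (C.2), $P(E_r)\le C_yr^{-\theta}$. After time $r$ the drift lies between $0$ and $\beta^\circ r^{-2}$. By the Markov property, (B.5) and dominated convergence, every limit point of $T^\theta P(E_T)$ lies between

$$
E[V(\mathbb B(r)-y);E_r]\qquad\text{and}\qquad E[V(\mathbb B(r)-y+\beta^\circ r^{-2});E_r].
$$

The difference of these bounds is at most $Cr^{-2}E[(1+|\mathbb B(r)|)^{2\theta-1};E_r]$. Splitting at $|\mathbb B(r)|=\sqrt r\log r$ shows that it tends to zero as $r\to\infty$.

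Thus $T^\theta P(\mathbf M_T>y)$ converges for every $y$. The limit is positive, because the lower bound with $r=1$ is positive by the support theorem for Brownian motion. By inclusion–exclusion, the measures $T^\theta P(\mathbf M_T\in\cdot)$ converge on all half-open boxes. So their integrals of continuous compactly supported functions converge.

On $\{M(T)>0\}$ we have $|\mathbf M_T|\le b+3\xi$. Hence (C.2), with $\lambda\to\infty$, extends the convergence to the function $(\sum_By_B)_+^2$. The limit is finite by (C.2), and it is positive by the case $y=(1,\dots,1)$. ∎

## D Proofs of the Theorems

We work on the event of Lemma 1 intersected with $\{\Xi\le\log n\}$, which holds w.o.p. On this event the range of $N$ is a compact interval. Put $T_n=n^{\gamma-1/5}$, $\bar T_n=n^{1/5-\kappa}$ and $\epsilon_n=n^{-\delta}$.

**Proof of Theorem 1.** Take a block with $\beta_B\ne0$. Give it the bandwidth $n^{-\kappa}$, and give the others $n^{-1/5}$. Then

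$$
n^{2/5}N=\beta_B\bar T_n^2(1+o(1)).
$$

If both signs occur among the $\beta_B$, the range of $N$ therefore contains $0$. This proves (i).

In the aligned case we may assume by symmetry that all $\beta_B>0$. Then $\max N>0$, so

$$
\min_{\mathbf h}|N(\mathbf h)|=\Big(\sum_B\min_{h\in H_n}e_B(h)\Big)_+ .
$$

For $t\ge\bar T_n$, the expressions in the infima defining $M(T_n,\pm\epsilon_n)$ exceed their values at $t=1$. So those infima may be restricted to $t\le\bar T_n$, and Lemma 1 gives

$$
M(T_n,-\epsilon_n)_+\le n^{2/5}\min_{\mathbf h}|N(\mathbf h)|\le M(T_n,\epsilon_n)_+ .
$$

The denominator in (1) is $\tau_D(1+o(1))$ uniformly. The right side of the last display is $O(\log n)$, so the truncation of the loss is inactive at the optimum. The exceptional event contributes $O(n^{-A})$ to all expectations involved, by the Cauchy–Schwarz inequality. Consequently,

$$
(1-o(1))\Psi(T_n,-\epsilon_n)-O(n^{-A})\le\tau_D^2n^{4/5}R_n^*\le(1+o(1))\Psi(T_n,\epsilon_n)+O(n^{-A}).
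$$

Lemma 3 now yields (ii) and (iii). ∎

**Proof of Theorem 2.** The design matrices of the pilot are well conditioned w.o.p., by the argument for (A.1). On that event, the standard local polynomial bounds (Tsybakov, 2009, Section 1.6) give conditional MSE $O(n^{-q_s})$ for its numerator and its denominator. Since

$$
\ell(\tilde\tau)\le C\{(\tilde\tau_Y-\tau_Y)^2+(\tilde\tau_D-\tau_D)^2\},
$$

we have $E\ell(\tilde\tau)=O(n^{-q_s})$ uniformly on $\mathcal P(\Lambda)$.

The triangle inequality for the metric $\min\{|x-y|,1\}$ gives, for every $\mathbf h$,

$$
\ell(\hat\tau(\hat{\mathbf h}^{\rm m}))^{1/2}\le\ell(\hat\tau(\mathbf h))^{1/2}+2\ell(\tilde\tau)^{1/2}.
$$

By Minkowski's inequality,

$$
R_n(\hat{\mathbf h}^{\rm m})^{1/2}\le(R_n^*)^{1/2}+O(n^{-q_s/2}). \tag{D.1}
$$

Together with Theorem 1, this proves (i).

*Upper bounds in (ii).* Whatever the $\beta_B$, $\min|N|$ is the larger of $(\min N)_+$ and $(-\max N)_+$. Restrict attention to bandwidths at most $n^{-1/5}$. Then Lemma 1 bounds $n^{2/5}\min N$ by $\bar M(T_n,\epsilon_n)$, and it bounds $-n^{2/5}\max N$ by the same functional of $-G$. Thus

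$$
R_n^*\le Cn^{-4/5}\bar\Psi(T_n,\epsilon_n)+O(n^{-A})
$$

uniformly on $\mathcal P(\Lambda)$, with a common $b$.

In case (a), $\tau$ keeps its sign and stays away from zero over the class. So the correlation matrix of $\Sigma$ is constant and the $\Sigma_{BB}$ stay in a compact subset of $(0,\infty)$. In schemes 1 and 2S these two properties hold for every $\Lambda$. Finally, scheme 2E contains scheme 1 and scheme 4 contains scheme 2S, so their values of $R_n^*$ are no larger. Lemma 3 and (D.1) give the upper bounds in both cases.

*Lower bounds in (ii).* Compare $\mu=0$ with

$$
\mu(x)=c\,h^s\varphi(x/h)1\{x\ge0\},\qquad h=n^{-1/(2s+1)},
$$

where $\varphi$ is a smooth bump with $\varphi(0)=1$. The Kullback–Leibler divergence between the two samples is bounded, and the two values of $\tau$ differ by a multiple of $h^s$. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives the lower bound $cn^{-q_s}$.

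In case (a), the bound $n^{-q+o(1)}$ is Theorem 1 at $\mu=0$. In case (b), choose a piecewise quadratic $\mu$ for which $\tau=0$ and $m_{Y+}''(0)>0>m_{Y-}''(0)$. At this law all four schemes are aligned. Schemes 1 and 2E have one block, and schemes 2S and 4 have two independent blocks. Theorem 1 applies with $\theta_K$ and $2\theta_K$, respectively.

The last assertion follows from Theorem 1(iii) and Lemma 3(iii) when $K$ is uniform, and from (D.1) when $q>q_s$. ∎

**Proof of Theorem 3.** Assume that all $\beta_B>0$. Fix $T$ and let $\mathcal H=\{\mathbf h:h_{\min}\ge n^{-1/5}/T\}$. The function $M(T,\cdot)$ is finite and concave near $0$, hence continuous. As in the proof of Theorem 1,

$$
n^{2/5}\min_{\mathcal H}N=M(T)+o_p(1),\qquad n^{2/5}\max_{\mathcal H}N\to_p\infty .
$$

If a selector has error $o_p(n^{-2/5})$, then $P(M(T)>\eta,\ \hat{\mathbf h}\in\mathcal H)\to0$ for each $\eta>0$. Letting $\eta\to0$ gives the lower bound.

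Now suppose that $M(T)<-\eta$. Outside an event of vanishing probability, $\hat\tau-\tau$ then takes values on $\mathcal H$ both below $-cn^{-2/5}$ and above $cn^{-2/5}$. Since $\tilde\tau-\tau=o_p(n^{-2/5})$, continuity provides an exact match in $\mathcal H$. The tie-breaking rule then puts $\hat{\mathbf h}^{\rm m}$ in $\mathcal H$. Letting $\eta\to0$ gives the upper bound.

Both bounds are $T^{-\theta+o(1)}$ by Lemma 3(i). Letting $T\to\infty$ also shows that $\hat\tau(\hat{\mathbf h}^{\rm m})=\tilde\tau$ with probability tending to one. So the matching selector has error $o_p(n^{-2/5})$. ∎

**Proof of Theorem 4.** We have $\hat\tau_Y-\tau\hat\tau_D=N$. So, w.o.p., $\tau\notin\mathcal A_n$ exactly when $\min N>0$ or $\max N<0$ over the stated bandwidths. Since $nh_n^5\to0$, Lemma 1 and scaling show that the processes $(nh_n)^{1/2}e_B(h_n/r)$ converge jointly in law to $\mathbb B_B(r)$, uniformly on $[1,T]$.

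In scheme 2S the two coordinates are independent. By the reflection principle, $\min_{[1,T]}\mathbb B_j$ has the law of $2\Sigma_{jj}^{1/2}(\zeta_j'-\sqrt{T-1}\,|\zeta_j|)$, with independent standard normal variables. The sum of the two minima has a continuous law. By symmetry, with $\zeta$ another independent standard normal variable, the limiting probability is

$$
2P\Big(\zeta>\sqrt{T-1}\sum_j\sqrt{w_j}\,|\zeta_j|\Big)=8P\Big(\zeta_+>0,\ \zeta_->0,\ \zeta-\sqrt{T-1}\sum_j\sqrt{w_j}\,\zeta_j>0\Big).
$$

The three variables on the right have pairwise correlations $0$ and $-\sqrt{w_\pm(1-1/T)}$. A centered trivariate normal orthant probability equals $1/8$ plus $1/(4\pi)$ times the sum of the arcsines of the correlations. This gives the formula for scheme 2S. Scheme 1 is the same calculation with $(w_+,w_-)=(1,0)$. ∎
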